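\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Tail-accurate summaries are universal for deterministic\\ space-efficient estimation of rank statistics from data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
This article determines which rank-based measures of dependence can be computed deterministically from a data stream in small memory. The data are $n$ points of fixed dimension, without ties, on an integer grid of side $2n^3$, and guarantees must hold for all data and all arrival orders. We prove that a rank statistic can be computed to every accuracy $\delta$ with memory polynomial in $\log n$ and $1/\delta$ if and only if it is correspondingly insensitive to small changes in the empirical distribution conditional on each marginal tail. One explicit summary therefore serves all such statistics. Nothing is assumed about the form of the statistic or about how the algorithm uses its bits. We also characterise exact computation in polylogarithmic memory, and computation to every fixed accuracy in $n^{o(1)}$ bits. The empirical tail dependence coefficients satisfy the criterion. Chatterjee's correlation and the empirical Ledford--Tawn coefficient do not, and need polynomial memory at a small constant error.
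\end{abstract}

\section{Introduction}

Network monitors and sensors produce more observations than can be kept. Analysis must then rely on a small summary, chosen before the data arrive. Summaries for quantiles are well developed, both with uniform error \cite{GK} and with error that shrinks in a tail \cite{CKMS,ZW,CKLTV,GSWY,DV}. For dependence between variables, work has advanced one statistic at a time. Xiao \cite{Xiao} considered the correlations of Spearman and Kendall, and Gregory \cite{Gregory} the empirical copula. Gregory and Jana \cite{GJ} observed that a uniformly accurate copula summary cannot recover the tail dependence coefficients, and proposed refining it in the tails of the marginals.

Their observation raises a general question. If the copula summary misses a statistic that another small summary can compute, what else is missed? A suitable encoding of the data might conceivably retain many further features of the joint ranks. This paper shows that, for deterministic algorithms, accuracy in the marginal tails is the only refinement needed. Say that one data set is an \emph{$\epsilon$-tail approximation} of another if, for every box inside a marginal tail, their counts differ by at most $\epsilon$ times the number of observations in that tail. Fix the dimension, and suppose that a rank statistic $T$ is computed within $\delta$ by a deterministic one-pass algorithm with $s$ bits, on every tie-free stream of $n$ points from a grid of side $2n^3$. Theorem~\ref{thm:main} gives a constant $\kappa$ such that, for every integer $2\le p\le n$,
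\[
|T(X)-T(X')|\le \kappa\,\delta\,\frac{\log n}{\log p}
\quad\text{whenever $X'$ is a $(ps\log n)^{-\kappa}$-tail approximation of $X$.}
\]
Tail approximations can be maintained in small memory. Taking $p=2$, the algorithm can thus be replaced by one that maintains a tail approximation in $(s\log n)^{O(1)}$ bits and evaluates $T$ on it, with error $O(\delta\log n)$. This leads to necessary and sufficient conditions in three memory regimes (Theorem~\ref{thm:char}). Throughout, memory means the information retained between arrivals; the final evaluation of $T$ is not charged.

The closest earlier result we know is that of Hoppen, Kohayakawa, Moreira and Sampaio \cite{HKMS}. They characterised the bounded permutation parameters that can be estimated from a random subsample of constant size, in effect by continuity in the empirical copula. That theorem concerns one particular kind of summary, whereas here the algorithm is arbitrary. Existing lower bounds for order-based summaries concern specified queries, such as quantiles \cite{CV} or range counts \cite{WY}. General structural theorems are known for sums of functions of frequencies \cite{BO}, for streams with deletions \cite{LNW}, and for distributing symmetric computations \cite{FMSSS}, but they do not identify the computable rank statistics. The summary that we use is assembled from standard parts \cite{ZW,STZ,BCEG}. The contribution is the proof that it is universal.

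The remainder is organised as follows. Sec.~\ref{sec:rank} defines rank statistics and the streaming model, and Sec.~\ref{sec:summary} describes the summary. Sec.~\ref{sec:theory} proves the main bound and the characterisations. Sec.~\ref{sec:examples} applies them to particular measures of dependence and examines their sharpness.

\section{Rank statistics and tail dependence}\label{sec:rank}

The dimension $d\ge2$ is fixed, $n\ge4$, and $\log$ is to base 2. A \emph{sample} is a finite subset of $\R^d$ with no ties in any coordinate. A \emph{marginal transformation} applies an increasing bijection of $\R$ to each coordinate. The image of a sample under such a map is a \emph{copy} of it, and we say that the two have the same \emph{pattern}. A \emph{rank statistic} is any real function $T$ of $n$-point samples that depends only on the pattern. Equivalently, it is any functional of the empirical copula.

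For example, let $d=2$, and let $\hat C(i/n,j/n)$ be the proportion of points whose first rank is at most $i$ and whose second rank is at most $j$. The lower and upper tail dependence functions studied in \cite{GJ} are the rank statistics
\begin{equation}\label{eq:lambda}
\hat\lambda_L(i/n)=\frac{\hat C(i/n,i/n)}{i/n},\qquad
\hat\lambda_U(i/n)=\frac{1-2i/n+\hat C(i/n,i/n)}{1-i/n},\qquad 1\le i<n.
\end{equation}

A \emph{box} is a product of $d$ intervals of any kind, including single points. A \emph{tail} is $\R^d$ or a half-space of the form $\{x_k\le t\}$, $\{x_k<t\}$, $\{x_k\ge t\}$ or $\{x_k>t\}$. For a finite multiset $X$, we write $X(B)$ for the number of its points in $B$.

\subsection{Summaries for streaming data}

The input is an $n$-point sample in $\{1,\dots,2n^3\}^d$, presented in any order, with $n$ known. Everything below also holds on larger grids of polynomial size. A \emph{one-pass algorithm with $s$ bits} keeps one of $2^s$ states between arrivals, where $s\ge1$. Its update and output rules are arbitrary and may depend on the time. It has \emph{error $\delta$} if its output is always within $\delta$ of $T$. Algorithms are deterministic unless stated otherwise.

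The main bound holds in a more permissive model. In a \emph{$p$-batch algorithm}, the sample is divided arbitrarily into $p$ batches of known sizes, some possibly empty. The algorithm sees each batch in full, in turn, and carries only $s$ bits from one batch to the next. A one-pass algorithm is a $p$-batch algorithm for every $p$.

We also consider \emph{two-site randomised algorithms}. Here the sample is divided arbitrarily between two sites, and each sends $s$ bits to a coordinator. The three parties use independent random numbers, and the output must be within $\delta$ of $T$ with probability at least $2/3$. This model includes randomised summaries that can be merged without a shared seed.

\section{Estimation of rank statistics for data streams}\label{sec:summary}

Let $X$ and $Q$ be multisets of the same size. We call $Q$ an \emph{$\epsilon$-tail approximation} of $X$ if
\begin{equation}\label{eq:approx}
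|Q(B)-X(B)|\le\epsilon X(H)\qquad\text{for every tail $H$ and every box $B\subset H$.}
\end{equation}
This extends the tail-relative error of \cite{CKMS,GJ} to all boxes. The sensitivity of a rank statistic is measured by its \emph{tail modulus},
\[
\mu_n(\epsilon)=\sup\big\{|T(X)-T(X')|:\ X,X'\text{ are $n$-point samples, $X'$ is an $\epsilon$-tail approximation of $X$}\big\}.
\]

The summary stores tuples $(x,g)$, each representing $g$ repetitions of an observation $x$. It uses the merge-and-reduce scheme for range counting \cite{STZ,BCEG}, with geometric layers of ranks as for biased quantiles \cite{ZW}. Given $0<\epsilon\le1$, set $\alpha=\epsilon/(4d+1)$ and $q=\lceil32d^2\alpha^{-1}\log n\rceil$.

\subsection{Inserting an element into the summary}

Level $\ell\ge0$ of the summary is either empty or holds a multiset of size $2^\ell$. A new observation enters level 0. Whenever a level holds two multisets, their union is combined as below and moved up one level.

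\subsection{Combining tuples in the summary}

Sort the multiset on each axis, breaking ties arbitrarily. The \emph{depth} of a point is its smallest position, counted from either end, in any of the $d$ lists. Layer $j$ consists of the points with depth in $[2^j,2^{j+1})$. A layer of at most $q$ points is left alone. A layer of $v>q$ points is divided, on each axis, into at most $q$ consecutive runs of at most $2v/q$ points. Points that share a run on every axis form a group, and each group is replaced by equally many repetitions of one of its members.

\subsection{Querying the summary}

Take the union of all levels and replace each tuple $(x,g)$ by the points $x+(i/n)(1,\dots,1)$, for $0\le i<g$. This gives an $n$-point sample $\tilde X$. The estimate of any rank statistic $T$ is $T(\tilde X)$.

\begin{proposition}\label{prop:summary}
The summary holds $O(\epsilon^{-d}\log^{d+2}n)$ tuples of $O(\log n)$ bits each, and $\tilde X$ is an $\epsilon$-tail approximation of the input $X$. Hence $|T(\tilde X)-T(X)|\le\mu_n(\epsilon)$.
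\end{proposition}

The proof is in Appendix~\ref{app:summary}.

\section{Theoretical analysis of the approximation}\label{sec:theory}

Until Sec.~\ref{sec:space}, fix a rank statistic $T$ and a $p$-batch algorithm for it with $s$ bits and error $\delta\ge0$, where $2\le p\le n$. Implied constants depend only on $d$. Put
\[
K=ps\lceil\log n\rceil,\qquad L=\lceil\log n/\log p\rceil,\qquad m=9K^3.
\]
Two samples that lead to the same output have values of $T$ within $2\delta$. We shall join any sample to any sufficiently good tail approximation of it by $O(L)$ such steps. Since $T$ has no assumed regularity, the last step must reach the target pattern exactly. This is the main difficulty.

For samples $A,A'$ with $|A|=|A'|\le n$, define
\[
D(A,A')=\sup_W|T(A\cup W)-T(A'\cup W)|,
\]
where $W$ ranges over samples of size $n-|A|$ that have no ties with $A$ or $A'$. Applying one marginal transformation to both arguments leaves $D$ unchanged, and adding the same points to both cannot increase it. It satisfies the triangle inequality, because $W$ can be perturbed to avoid ties with an intermediate sample. The algorithm is used only through the following form of the cut-and-paste property of communication protocols.

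\begin{lemma}\label{lem:paste}
Let $A(z)$, $z\in\Omega$, be non-empty samples of at most $n$ points, each partitioned into sets $A_1(z),\dots,A_p(z)$ whose sizes do not depend on $z$. Suppose that the whole family uses at most $n^2$ values on each axis. Then $\Omega$ has a colouring with at most $2^{ps}$ colours such that the following holds. If $z^1,\dots,z^p$ have the same colour, and the points of $A_1(z^1),\dots,A_p(z^p)$ have no ties, then
\[
D\big(A_1(z^1)\cup\dots\cup A_p(z^p),\,A(z^p)\big)\le2\delta.
\]
\end{lemma}

\begin{proof}
Transform the values so that they lie in $\{n,2n,\dots,n^3\}$. Colour $z$ by the $p-1$ states reached on the batches $A_1(z),\dots,A_{p-1}(z)$. By induction on the batch number, $A_1(z^1),\dots,A_{p-1}(z^{p-1})$ produce the same states as $z^p$ does. Any $W$ has fewer than $n$ points, so it can be moved onto the grid without changing its pattern with either sample. Use $A_p(z^p)\cup W$ as the last batch in both cases. The two outputs agree.
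\end{proof}

The next three sections give three ways of altering a sample at small cost in $D$. They are assembled in Sec.~\ref{sec:main}.

\subsection{Reordering points within strips}

A system of \emph{strips} for a sample is a family of disjoint open intervals on each axis that covers the coordinates of the sample.

\begin{lemma}\label{lem:shuffle}
Let $A$ be a sample of at most $n$ points, with at most $M$ strips on each axis. Prescribe an order for the points in each strip. Then the points can be moved within their strips to give a sample $A^*$ such that $D(A,A^*)\le2dL\delta$, and all but at most $2dK^2\sqrt M$ strips are in the prescribed order. The new coordinates can avoid any finite set of values that $A$ avoids.
\end{lemma}

\begin{proof}
We perform a radix sort on each axis in turn. Write the prescribed position of each point in its strip with $L$ digits in base $p$. Each round stably sorts the strips by one digit, starting with the least significant. It suffices to carry out a round at cost $2\delta$ with at most $2p\sqrt{psM}$ failing strips, since $Lp\sqrt{ps}\le K^2$. Empty strips may be discarded, so let the axis have $M\le n$ strips.

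Choose $n$ disjoint subintervals of each strip, numbered $0,\dots,n-1$ from left to right. For $z\in\{0,\dots,n-1\}^M$, obtain $A(z)$ by moving the points of strip $i$, in their current order, to equally spaced positions inside subinterval $z_i$. Let $A_r(z)$ consist of the points whose digit is $r-1$. Lemma~\ref{lem:paste} applies. Let $\mathcal C$ be a largest colour class, and let $f(z)$ be the Hamming distance from $z$ to $\mathcal C$. For uniform $z$, the bounded differences inequality \cite{McD} states that $P(f\le \mathbb Ef-t)\le e^{-2t^2/M}$. Since $P(f=0)\ge2^{-ps}$, we obtain $\mathbb Ef\le\sqrt{psM}$.

Let $z^r$ be a member of $\mathcal C$ nearest to $z+(r,\dots,r)$, with addition modulo $n$. Call strip $i$ good if $z_i<n-p$ and $z_i^r=z_i+r$ for all $r=1,\dots,p$. The expected number of other strips is at most
\[
Mp/n+p\sqrt{psM}\le2p\sqrt{psM}.
\]
Fix $z$ attaining this bound. The set $\bigcup_rA_r(z^r)$ has no ties, and each good strip in it is stably sorted by digit. Take a marginal transformation that preserves every strip and maps $A(z^p)$ back to $A$. The image of $\bigcup_rA_r(z^r)$ is within $2\delta$ of $A$, which completes the round. The transformation can be perturbed at values not used by $A(z^p)$, and this gives the last claim.
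\end{proof}

Giving all batches a common input and then mixing inputs of one colour is a familiar device for deterministic lower bounds; see \cite{CK}.

\subsection{Moving a set along a chain}

For $\theta\in\{-1,1\}^d$, write $F\prec_\theta G$ if $\theta_kx_k<\theta_ky_k$ for all $x\in F$, $y\in G$ and $k$. A sequence of sets that increases in this sense is a \emph{$\theta$-chain}. When $\theta=(1,\dots,1)$ we write $\prec$ and say \emph{chain}.

\begin{lemma}\label{lem:move}
Suppose that $F_1,\dots,F_m,F,G_1,\dots,G_m$ is a $\theta$-chain of copies of one sample, with at most $n$ points in total. Suppose that it remains a $\theta$-chain when $F$ is replaced by another copy $F'$. Then $D(Z\cup F,Z\cup F')\le4\delta$, where $Z=\bigcup_i(F_i\cup G_i)$.
\end{lemma}

\begin{proof}
Take a $\theta$-chain of $2m$ closed boxes, each with a copy of $F$ in its interior. For $z\in\{0,1\}^m$, let $A(z)=A_1(z)$ consist of the copies in boxes $2i-z_i$, $1\le i\le m$. As $m>ps$, Lemma~\ref{lem:paste} gives $z\ne z'$ with $D(A(z),A(z'))\le2\delta$. Some box $B$, say the $i$th one used by $z$, is not used by $z'$.

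Let $Z_0$ be the union of the last $i-1$ sets $F_j$ and the first $m-i$ sets $G_j$. Choose a closed box $R$ with $F\cup F'$ in its interior and $F_m\prec_\theta R\prec_\theta G_1$. There is a marginal transformation $\phi$ with $\phi(B)=R$ and $\phi(A(z))=Z_0\cup F$. By altering $\phi$ only on the projections of $B$, we obtain $\phi'$ with $\phi'(A(z))=Z_0\cup F'$. No coordinate of $A(z')$ lies in these projections, so $\phi(A(z'))=\phi'(A(z'))$. This sample is within $2\delta$ of both $Z_0\cup F$ and $Z_0\cup F'$. Apply the triangle inequality, and then add $Z\setminus Z_0$ to both.
\end{proof}

\subsection{Changing the pattern of an isolated set}

Lemma~\ref{lem:shuffle} changes patterns but has exceptions. Lemma~\ref{lem:move} has no exceptions but preserves the pattern of the moved set. The third operation changes a pattern exactly. A subset of a sample is \emph{isolated} if, on every axis, no other point of the sample lies between two of its points.

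\begin{lemma}\label{lem:exact}
Let a sample $F$ be partitioned into $F_1,\dots,F_p$, and let $S$ be the union of a chain of copies of $F_1,\dots,F_p$, in that order. Suppose that an $n$-point sample $X$ contains a chain of isolated sets consisting of $m$ copies of $S$, then $F$, then $m$ more copies of $S$. Obtain $X'$ by replacing $F$ with a copy of $S$ in the smallest closed box containing $F$. Then $|T(X)-T(X')|\le2\delta$.
\end{lemma}

\begin{proof}
Take a chain of $m$ boxes. In each, place a chain of three sets: a left copy of $S$, a central copy of $F$ and a right copy of $S$. Each of the three has $p$ parts, the $r$th being a copy of $F_r$. A box in \emph{state} $t\in\{0,\dots,2p\}$ gives batch $r$ the $r$th part of
\[
\text{the right copy if }t\le2r-2,\qquad\text{the central copy if }t=2r-1,\qquad\text{the left copy if }t\ge2r.
\]
In every state the selected points form a copy of $S$, and consecutive states differ in only one batch. This defines $A(z)$ for $z\in\{0,\dots,2p\}^m$, using at most $3n\le n^2$ values on each axis. Let $\tau(z)$ be the colour from Lemma~\ref{lem:paste}.

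We use conditional information in the manner of \cite{BJKS}. Let $z_j=U_j-V_j$, where the $U_j$ are uniform on $\{1,\dots,2p\}$, the $V_j$ are uniform on $\{0,1\}$, and all are independent. In natural units, $\sum_jI(\tau;V_j\mid U)\le I(\tau;V\mid U)\le ps$. Hence there are an index $i$ and values $u_j$, $j\ne i$, such that, conditionally on $U_j=u_j$ for all $j\ne i$,
\[
\frac1{2p}\sum_{t=1}^{2p}I(\tau;V_i\mid U_i=t)\le\frac{ps}m.
\]
Under this conditioning, let $\nu_t$ be the law of $\tau$ given $z_i=t$, and let $e_t$ be the total variation distance between $\nu_{t-1}$ and $\nu_t$. By Pinsker's inequality the $t$th summand is at least $e_t^2/2$. The Cauchy--Schwarz inequality now gives $\sum_te_t\le(8p^3s/m)^{1/2}<1$. Summing over colours $c$,
\[
\sum_c\min_t\nu_t(c)\ge1-\sum_te_t>0.
\]
Thus there are $z^1,\dots,z^p$ of one colour with $z_i^r=2r-1$, and with $z_j^r\in\{u_j-1,u_j\}$ for all $j\ne i$.

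Consider $\bigcup_rA_r(z^r)$. In box $i$ it is the central copy of $F$. In any other box $j$ it agrees with state $u_j-1$ or state $u_j$, since these differ in only one batch, so it is a copy of $S$ there. On the other hand, $A(z^p)$ is a copy of $S$ in every box. The two samples are within $2\delta$ in $D$.

Finally, select $m$ consecutive sets of the given chain, with $F$ in position $i$, and map the $m$ boxes onto slight enlargements of their bounding boxes. By isolation, the remaining points of $X$ have no coordinate in the projections of these boxes. Adding those points to the two samples gives copies of $X$ and $X'$.
\end{proof}

\subsection{Bounding the error of the approximation to a rank statistic}\label{sec:main}

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is a constant $\kappa\ge1$ with the following property. If $2\le p\le n$, and a rank statistic $T$ has a deterministic $p$-batch algorithm on $\{1,\dots,2n^3\}^d$ with $s$ bits and error $\delta\ge0$, then
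\begin{equation}\label{eq:main}
\mu_n\big((ps\log n)^{-\kappa}\big)\le\kappa\,\delta\,\frac{\log n}{\log p}.
\end{equation}
\end{theorem}

The proof follows the plan of the absorbing method in combinatorics \cite{RRS}: first make almost all of the required change, then remove what is left with a specially prepared structure.

\begin{proof}
Let $X'$ be an $\epsilon$-tail approximation of $X$. We construct samples $Y,Y^*,E,E'$ such that $Y\cup E'$ is a copy of $X'$, and use
\begin{equation}\label{eq:parts}
|T(X)-T(X')|\le\underbrace{|T(X)-T(Y\cup E)|}_{\rm A}+\underbrace{2D(Y,Y^*)}_{\rm B}+\underbrace{|T(Y^*\cup E)-T(Y^*\cup E')|}_{\rm C}.
\end{equation}
Choose $a$ as in Theorem~\ref{thm:B} below, and then $b$ as in Theorem~\ref{thm:A}. For $\epsilon\le K^{-b}$, Theorems~\ref{thm:A}, \ref{thm:B} and \ref{thm:C} bound each term by $O(L\delta)$. Since $K\le(ps\log n)^2$ and $L\le2\log n/\log p$, the result follows.
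\end{proof}

The first term is the cost of making the two samples agree outside a small fraction of every tail.

\begin{theorem}\label{thm:A}
For every $a\ge1$ there is $b=b(a,d)$ such that the following holds, with $\gamma=K^{-a}$. If $\epsilon\le K^{-b}$, there are disjoint sets $Y,E,E'$, whose union is a sample, such that $|E|=|E'|$, the sample $Y\cup E'$ is a copy of $X'$, term {\rm(A)} is at most $2dL\delta$, and
\begin{equation}\label{eq:thin}
E(H)\le\gamma Y(H)\quad\text{and}\quad E'(H)\le\gamma Y(H)\qquad\text{for every tail }H.
\end{equation}
\end{theorem}

\begin{proof}
Give a point of $X$ of depth $h$ the weight $1/h$. At most $2d$ points have any one depth, so the total weight is at most $2d(1+\ln n)\le4dK$. Fix $0<\omega\le1/2$. Cut each axis greedily into strips, each containing either a single point of $X$ or a non-empty set of weight at most $\omega$, with cuts avoiding $X\cup X'$. Any two consecutive strips have total weight above $\omega$, so an axis has at most $M=\lfloor9dK/\omega\rfloor$ strips.

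A \emph{cell} is a product of strips. For a cell $c$, let $h_c$ be the least value of $X(H)$ over tails $H\supset c$, and give every location in $c$ the \emph{mass} $1/h_c$. The mass of a point of $X$ is at most its weight. In each cell, match as many points of $X$ with points of $X'$ as possible. By (\ref{eq:approx}), at most $\epsilon h_c$ are left over. The unmatched points of either sample therefore have total mass at most $\epsilon M^d$.

Apply Lemma~\ref{lem:shuffle} to the matched points of $X$, prescribing the order of their partners in each strip. Keep the unmatched points fixed. The result is a sample $X^*$ with $|T(X)-T(X^*)|\le2dL\delta$. Let $E\subset X^*$ and $E'\subset X'$ consist of the unmatched points and all points in failing strips. Then $Y=X^*\setminus E$ is a copy of $X'\setminus E'$. A failing strip has at least two points of $X$, and so has weight at most $\omega$. Thus $E$ and $E'$ each have mass at most
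\[
\sigma=\epsilon M^d+2dK^2\omega\sqrt M.
\]
Since $\omega\sqrt M\le3\sqrt{dK\omega}$, we can choose first $\omega$ and then $\epsilon$ as fixed negative powers of $K$ so that $\sigma\le\gamma/8$.

Let $V$ be $X^*$ or $X'$, and let a tail $H\ne\R^d$ contain a point of $V$ in cell $c$. Let $I$ be the slab over that point's strip on the axis of $H$. Let $H^-\subset H^+$ be the tails, in the direction of $H$, that end just before and just after $I$. Every point of $X$ in $I$ has weight at least $1/X(H^+)$, so $X(I)-1\le X(H^+)/2$. Also $V(H^-)\ge X(H^-)/2$, by (\ref{eq:approx}) for $X'$ and by preservation of strips for $X^*$. Therefore
\[
V(H)\ge V(H^-)+1\ge\tfrac12\big(X(H^+)-X(I)+1\big)\ge\tfrac14X(H^+)\ge\tfrac14h_c.
\]
The bound $V(H)\ge h_c/4$ is trivial for $H=\R^d$. Summing $1\le4V(H)/h_c$ over the points of $E$ or $E'$ in $H$ gives $E(H)\le4\sigma X^*(H)$ and $E'(H)\le4\sigma X'(H)$. Transform $X'$ so that $X'\setminus E'$ becomes $Y$, and perturb $E'$ to avoid ties with $E$. As $4\sigma/(1-4\sigma)\le\gamma$, we obtain (\ref{eq:thin}).
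\end{proof}

The second term is the cost of preparing $Y$ so that the remaining points can be exchanged. If $E$ is empty, take $Y^*=Y$, and terms (B) and (C) vanish. Otherwise we describe the structure that is needed.

\subsubsection*{The scales}

Put $t_j=\lfloor|Y|/2\rfloor p^{-j}$. Let $R_j$ be the closed box bounded on each axis by the $\lceil t_j\rceil$th smallest and $\lceil t_j\rceil$th largest coordinates of $Y$. These boxes increase with $j$, and $R_0$ has non-empty interior. The complement of $R_j$ is the union of $2d$ open \emph{outer tails}, each holding $\lceil t_j\rceil-1$ points of $Y$.

Let $J\le L$ be the least index with $t_J\le1/\gamma$. By (\ref{eq:thin}), every tail that meets $E\cup E'$ holds at least $1/\gamma$ points of $Y$. Hence $E\cup E'\subset R_J$ and $|Y|\ge1/\gamma$. Set $E_j=E\cap(R_j\setminus R_{j-1})$, with $R_{-1}$ empty, and define $E_j'$ likewise. For $0\le j\le J$ we have
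\begin{equation}\label{eq:sizes}
t_j\ge\frac1{3p\gamma},\qquad |E_j|,|E_j'|\le2dp\gamma t_j,\qquad |E|\le3\gamma t_0.
\end{equation}
For $j\ge1$, the middle bound is (\ref{eq:thin}) applied to the outer tails of $R_{j-1}$.

\subsubsection*{The required patterns}

Let $F$ be the union of a chain of copies of $E_0,\dots,E_J$, and form $F'$ from $E'_0,\dots,E'_J$ in the same way. Match the points of $F$ and $F'$ arbitrarily. Radix sorting on each axis gives patterns
\begin{equation}\label{eq:radix}
F=F^0,F^1,\dots,F^{dL}=F',
\end{equation}
where each step is a stable sort by one base-$p$ digit. Such a step preserves the pattern of each of the $p$ digit classes. Let $S^\ell$ be the union of a chain of copies of the classes in step $\ell$.

Let $\Lambda_j$ be the union of a chain consisting of $m$ copies of $E_j$, then $m$ copies of $E'_j$, and, when $j=0$, also $m$ copies of each $S^\ell$. Scales with $\Lambda_j$ empty are ignored. By (\ref{eq:sizes}), $|\Lambda_j|\le K^{O(1)}\gamma t_j$, with an exponent that does not depend on $a$.

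\begin{theorem}\label{thm:B}
If $a$ is sufficiently large in terms of $d$, there is a sample $Y^*$, with no ties with $E\cup E'$, such that $D(Y,Y^*)=O(L\delta)$ and the following holds. For every $j\le J$, it contains copies $\Lambda_j^-$ and $\Lambda_j^+$ of $\Lambda_j$ that are isolated in $Y^*\cup E\cup E'$ and satisfy $\Lambda_j^-\prec R_j\prec\Lambda_j^+$.
\end{theorem}

The sample $Y$ need not have any points near the two corners concerned. We first build suitable patterns in the marginal tails, which always contain points, and then carry them to the corners.

\begin{proof}
Let $\Sigma_j^0=\Lambda_j$. Let $\Sigma_j^{i+1}$ be a disjoint union, over all $\theta$, of a $\theta$-chain of $m+1$ copies of $\Sigma_j^i$, arranged without ties. The size $v_j$ of $\Sigma_j^{d-1}$ is at most $K^{O(1)}\gamma t_j$.

\emph{Choosing blocks.} For each $j$ and each outer tail $H$ of $R_j$, choose $Z_{j,H}\subset Y\cap H$ of size $u_j=\lfloor t_j/(8d)\rfloor$. These sets can be made disjoint by working from $j=J$ down to $0$. Indeed, all sets of index at least $j$ use at most $\sum_{i\ge j}t_i/4\le t_j/2\le Y(H)$ points. Let $N\le2d(L+1)$ be their number, and put $g=5d^2K^4N$. By (\ref{eq:sizes}), a sufficiently large $a$ ensures
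\[
u_j\ge4dNg\qquad\text{and}\qquad v_j\le\tfrac34u_j(8dN^2g)^{-d}.
\]
Cut each axis into at most $8dN^2g$ intervals, each holding at most $u_j/(4dNg)$ points of every $Z_{j,H}$. From every $Z_{j,H}$ we select $g$ blocks of $v_j$ points. Each block lies in one product of intervals, and no two blocks use the same interval on any axis. This can be done greedily. Earlier blocks occupy fewer than $dNg$ intervals, which hold at most $u_j/4$ points of $Z_{j,H}$, so some product of unoccupied intervals holds at least $v_j$ of them.

\emph{Building the patterns.} Surround each block by an open box contained in its tail $H$, so that the boxes have disjoint projections on every axis. Apply Lemma~\ref{lem:shuffle} to the union of the blocks, with these projections as strips, prescribing the pattern $\Sigma_j^{d-1}$ for blocks of index $j$. At most $2dK^2\sqrt{Ng}<g$ strips fail. Thus, at cost $2dL\delta$, we obtain for each $(j,H)$ a copy of $\Sigma_j^{d-1}$ in one of the boxes, $O_{j,H}\subset H$.

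\emph{Reaching the corners.} Fix $j$, and let $O_1,\dots,O_d$ be these boxes for the lower outer tails on axes $1,\dots,d$. Let $P_k$ be the box whose projection on axis $i$ is that of $O_i$ if $i\le k$, and that of $O_1$ otherwise. Then $P_1=O_1$ and $P_d\prec R_j$. We construct, by induction on $k$, a copy $V_k\subset P_k$ of $\Sigma_j^{d-k}$. The case $k=1$ is already done.

Given $V_k$ with $k<d$, let $G$ be the copy of $\Sigma_j^{d-1}$ in $O_{k+1}$. The projections of $P_k$ and $O_{k+1}$ are disjoint, so $V_k\prec_\theta G$ for some $\theta$. On each axis, the open gap between $V_k$ and $G$ meets the projections of both $P_k$ and $O_{k+1}$. The product of the gaps therefore meets $P_{k+1}$. In the intersection, choose a small open box whose projections avoid the current sample and $E\cup E'$. Both $V_k$ and $G$ contain a $\theta$-chain of $m+1$ copies of $\Sigma_j^{d-k-1}$. By Lemma~\ref{lem:move}, the last copy in $V_k$ can be moved into the small box at cost $4\delta$. Call it $V_{k+1}$.

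Set $\Lambda_j^-=V_d$. It is isolated when created, since $d\ge2$. Obtain $\Lambda_j^+$ from the upper outer tails in the same way, and repeat for every $j$. Each construction moves points only within the projections of its own boxes, so it leaves the earlier sets intact and isolated. The total cost is at most $2dL\delta+8d(L+1)\delta$.
\end{proof}

The third term is the cost of the exchange itself.

\begin{theorem}\label{thm:C}
With $Y^*$ as in Theorem~\ref{thm:B}, term {\rm(C)} is at most $8(L+1)\delta+4dL\delta$.
\end{theorem}

\begin{proof}
Choose an open box $O\subset R_0$ whose projections avoid $Y^*\cup E\cup E'$. For a sample $G\subset O$, the pattern of $Y^*\cup G$ depends only on the pattern of $G$. Realise $F$ and $F'$ inside $O$.

Both $E_j$ and $O$ lie in $R_j$, between the $m$ copies of $E_j$ in $\Lambda_j^-$ and the $m$ copies in $\Lambda_j^+$. Lemma~\ref{lem:move} therefore moves $E_j$ to its place in $F$. Doing this for each $j$ gives
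\[
|T(Y^*\cup E)-T(Y^*\cup F)|\le4(L+1)\delta,
\]
and the same bound holds for $E'$ and $F'$.

A sample $G\subset O$ is isolated in $Y^*\cup G$. So are the $m$ copies of each $S^\ell$ in $\Lambda_0^-$ and in $\Lambda_0^+$. By Lemma~\ref{lem:exact}, changing the pattern in $O$ from either $F^{\ell-1}$ or $F^\ell$ to $S^\ell$ changes $T$ by at most $2\delta$. Following (\ref{eq:radix}) gives $|T(Y^*\cup F)-T(Y^*\cup F')|\le4dL\delta$.
\end{proof}

\subsection{Space-memory}\label{sec:space}

Theorem~\ref{thm:main} and Proposition~\ref{prop:summary} bound the memory from opposite sides. From now on $T$ is defined for every $n$, and the exponents in polynomial bounds may depend on $T$.

\begin{theorem}\label{thm:char}
Let $T$ be a rank statistic in fixed dimension, in the model of Sec.~\ref{sec:rank}.
\begin{enumerate}
\item[(a)] The following are equivalent, each being required for all $n$ and all $0<\delta<1$.
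\begin{enumerate}
\item[(i)] $T$ has a one-pass algorithm with error $\delta$ and $(\delta^{-1}\log n)^{O(1)}$ bits.
\item[(ii)] $T$ has a two-batch algorithm with these bounds.
\item[(iii)] $T$ has a two-site randomised algorithm with these bounds.
\item[(iv)] $\mu_n\big((\delta/\log n)^c\big)\le\delta$, for a constant $c>0$.
\end{enumerate}
\item[(b)] For every fixed $\delta>0$, $T$ has a one-pass algorithm with error $\delta$ and $n^{o(1)}$ bits, if and only if $\mu_n(n^{-c})\to0$ for every $c>0$.
\item[(c)] $T$ has an exact one-pass algorithm with $(\log n)^{O(1)}$ bits if and only if, for some $k=(\log n)^{O(1)}$, it is determined by $n$ and the pattern of the observations that are among the $k$ smallest or $k$ largest in some coordinate.
\end{enumerate}
In each case, whenever such a one-pass algorithm exists, the estimate $T(\tilde X)$ of Sec.~\ref{sec:summary} provides one.
\end{theorem}

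\begin{proof}
(a) Clearly (i) implies (ii), and Appendix~\ref{app:sites} shows that (iii) does too. Given (ii), apply Theorem~\ref{thm:main} with $p=2$ to an algorithm with error $\delta/(\kappa\log n)$. This gives (iv). Given (iv), Proposition~\ref{prop:summary} gives (i). It also gives (iii), because the summaries of two sites can be united before querying (Appendix~\ref{app:summary}).

(b) Suppose that the algorithms exist. Fix $0<c\le1$ and $\delta>0$, and take $p=\lfloor n^{c/(3\kappa)}\rfloor$. For large $n$ we have $s\le p$, and so $(ps\log n)^{-\kappa}\ge n^{-c}$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:poly}
\mu_n(n^{-c})\le4\kappa^2\delta/c.
\end{equation}
As $\delta$ is arbitrary, $\mu_n(n^{-c})\to0$. Conversely, a diagonal argument gives $c_n\to0$ with $\mu_n(n^{-c_n})\to0$. Use the summary with $\epsilon=n^{-c_n}$ for large $n$, and with $\epsilon<1/n$ for the rest.

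(c) Theorem~\ref{thm:main} with $\delta=0$ gives $\mu_n(1/k)=0$ for some $k=(\log n)^{O(1)}$. Suppose that the extreme observations of two samples have the same pattern. Transform them to a common set, and perturb the other points to remove ties between the samples. The other points lie in the open box bounded by the $k$th smallest and $k$th largest coordinates of the common set. Every tail meeting this box holds at least $k$ common points. Exchanging the other points one at a time thus gives a sequence of $(1/k)$-tail approximations, along which $T$ is constant. Conversely, the at most $2dk$ extreme observations can be maintained directly.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}

In this section $d=2$.

\subsection{The tail dependence coefficients}

Let $X'$ be an $\epsilon$-tail approximation of $X$. Take lower tails $H_1,H_2$ on the two axes, each holding $i$ points of $X$. The counts of $X$ and $X'$ in $H_1\cap H_2$ differ by at most $\epsilon i$. Adjusting each $H_k$ to hold exactly $i$ points of $X'$ adds or removes at most $\epsilon i$ points. The same argument applies to upper tails. Both statistics in (\ref{eq:lambda}) therefore satisfy $\mu_n(\epsilon)\le3\epsilon$, at every level $i$. The summary thus gives the stream-length invariant error sought in \cite{GJ}.

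\subsection{Measures that need polynomial memory}

The derivation of (\ref{eq:poly}) only used $s\le\lfloor n^{c/(3\kappa)}\rfloor$. Consequently, if $\mu_n(n^{-c})$ stays away from zero along a sequence of values of $n$, then a sufficiently small constant error requires $n^{\Omega(1)}$ bits along that sequence. A lower bound therefore needs only one pair of samples for each $n$.

When the tail dependence coefficient vanishes, the remaining dependence is commonly described by the coefficient of Ledford and Tawn \cite{LT}. An empirical version is
\[
\hat\eta=\frac{\log(i/n)}{\log\hat C(i/n,i/n)},\qquad i=\lfloor\sqrt n\rfloor,
\]
taken to be 0 if $\hat C(i/n,i/n)=0$. Let $n=k^4$, so $i=k^2$. Let $X$ contain $(a,a+i)$ and $(a+i,a)$ for $2\le a\le i$, and $(a,a)$ for every other value $a\le n$ not yet used. For the $k-1$ largest $a\le i$, replace the pair by $(a,a)$ and $(a+i,a+i)$. Box counts change by at most $2k$, and only within tails holding at least $i/2$ points. This is a $4n^{-1/4}$-tail approximation, yet $\hat\eta$ changes from $1/2$ to $2/3$.

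Chatterjee's correlation \cite{Chatterjee} is $\xi=1-3\sum_j|r_{j+1}-r_j|/(n^2-1)$, where $r_j$ is the second rank of the point with first rank $j$. Let $n=k^2$, with $4\mid k$, and let
\[
X=\{(ak+b+1,\ bk+a+1):0\le a,b<k\}.
\]
Then $\xi=1-O(1/k)$. For each $a\in[k/4,3k/4)$, permute the first coordinates of the points with $b\in[k/4,3k/4)$, so that $b$ runs through $k/4,\,k/2,\,k/4+1,\,k/2+1,\dots$. The sum in $\xi$ is now at least $(1-o(1))n^2/16$, so $\xi\le13/16+o(1)$. A box count is affected by at most two values of $a$, and so changes by at most $k$. It changes only within tails holding at least $n/4$ points. This is a $4n^{-1/2}$-tail approximation.

Thus both $\hat\eta$ and $\xi$ need polynomial memory for a deterministic guarantee of small constant error.

\subsection{Sharpness of the main bound}

The factor $\log n/\log p$ in (\ref{eq:main}) has the best possible order for $p$-batch algorithms, when $p\le n^{1/(4\kappa)}$. Let $T$ be the logarithm of the length of the longest chain of single points. Carrying forward the longest length found within any one batch gives error $\delta=\log p$ with $O(\log n)$ bits. Now take $n$ points in decreasing position and reverse the middle $\lceil\sqrt n\rceil$ of them. This is an $O(n^{-1/2})$-tail approximation, and it increases $T$ by at least $\frac12\log n=\frac12\delta\log n/\log p$.

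Determinism cannot be dropped from condition (i) of Theorem~\ref{thm:char}. To see this, apply the telescoping idea of \cite{AMS} to $\xi$. For a subset $S$ of the input $X$, list its points by first coordinate. Let $V(S)$ be the sum of the absolute differences of consecutive second ranks, with ranks taken in $X$ and divided by $n$. Let $S_t$ consist of the arrivals from time $t$ onwards. The difference $V(S_t)-V(S_{t+1})$ lies in $[0,2]$, and its mean over $t$ is $V(X)/n$. It depends only on the ranks of arrival $t$ and its nearest later neighbours on each side in the first coordinate. Track these points for $O(\delta^{-2})$ random times $t$, and estimate their ranks from the summary, with $\epsilon$ a small multiple of $\delta$. By Chebyshev's inequality, this estimates $\xi$ within $\delta$ with probability at least $2/3$, using $(\delta^{-1}\log n)^{O(1)}$ bits. By Theorem~\ref{thm:char}(a), no two-site randomised algorithm achieves the same bounds.

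\section{Summary and conclusion}

For tie-free data of fixed dimension on a sufficiently large polynomial grid, we have characterised the rank statistics that can be computed deterministically in one pass, in three memory regimes. In each regime, one summary that is accurate relative to the marginal tails computes all of them. Its design can therefore be fixed before the measure of dependence has been chosen, and only its accuracy parameter depends on that choice.

The results concern worst-case data and arrival orders, and the polynomial exponents have not been optimised. Two questions remain. The first is whether the factor $\log n/\log p$, which is necessary for batches, can be removed for algorithms that see one observation at a time. That would also characterise fixed accuracy in polylogarithmic memory, a case not settled here. The second is to describe the strictly larger class of rank statistics that randomised one-pass algorithms can estimate.

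\appendix

\section{Proof of the bound on the error of the summary}\label{app:summary}

We prove Proposition~\ref{prop:summary}. Consider one combining operation on a multiset $Q$, and a box $B$ in a tail $H$. Layer $j$ has at most $2d\,2^j$ points. Its count in $B$ changes only through groups with points both inside and outside $B$. Each such group lies in a run that is split by the corresponding side of $B$, and there are at most two such runs on each axis. The change is therefore at most $2d\cdot4d\,2^j/q$. Points in $H$ have depth at most $Q(H)$, so only layers with $2^j\le Q(H)$ contribute. The result is a $\beta$-tail approximation of $Q$, where $\beta=16d^2/q\le\alpha/(2\log n)$. It has at most $q^d(1+\log n)$ distinct points. There are at most $1+\log n$ levels, which gives the size bound.

Condition (\ref{eq:approx}) is preserved under unions of multisets. Also, a $\beta$-tail approximation of a $\beta'$-tail approximation is a $((1+\beta)(1+\beta')-1)$-tail approximation. Each observation takes part in at most $\log n$ combining operations, and $(1+\beta)^{\log n}-1\le\alpha$. Hence the union $Q$ of all levels, from one site or several, is an $\alpha$-tail approximation of $X$.

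It remains to account for spreading out the tuples. The points produced from different tuples have disjoint ranges on each axis, so $B$ splits at most $2d$ of these sets. A split tuple $(x,g)$ changes the count by at most $g-1$. Some tail $H'$ contains $x$ and satisfies $X(H')\le X(H)+1$: take $H$ itself, or extend it just far enough to include $x$. Applying (\ref{eq:approx}) to the box $\{x\}$ gives $1\le g-1\le\alpha(X(H)+1)$. As $\alpha<1$, this forces $X(H)\ge1$, and so $g-1\le2\alpha X(H)$. The total error is at most $(1+4d)\alpha X(H)=\epsilon X(H)$. \qed

\section{Removing the randomness from a two-site algorithm}\label{app:sites}

We adapt the sampling argument of Babai and Kimmel \cite{BK} to real outputs. Let $G_{u,v}$ be the distribution function of the output when the sites send $u$ and $v$. Fix the first batch, and draw $u_1,\dots,u_N$ independently from the law of its message. For fixed $v$, apply Hoeffding's inequality to $N^{-1}\sum_iG_{u_i,v}$ and its left limits at the quantiles of $\mathbb E_uG_{u,v}$ of orders $1/20,\dots,19/20$. By monotonicity, the two functions are uniformly within $1/10$, except with probability at most $80e^{-N/200}$. With $N=O(s)$, some list $u_1,\dots,u_N$ works for all $2^s$ values of $v$.

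Carry such a list forward, using $O(s^2)$ bits. On seeing the second batch, average $N^{-1}\sum_iG_{u_i,v}$ over the law of its message $v$. The resulting distribution has mass at most $1/3+1/10<1/2$ on each side of $[T-\delta,T+\delta]$. Its median therefore has error at most $\delta$. This is a deterministic two-batch algorithm. \qed

\end{document}
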